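# Optimal Tariffs in Guaranteed Insurance of Catastrophic Risks Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the guaranteed approach to catastrophe insurance, several companies share the $N$ cells of a region so that each company survives every admissible scenario, and all cells pay the same premium. We ask how well the premiums can be optimized if they may depend on the cell. The optimal flat premium collects at most $N$ times as much as the cheapest such tariff. We prove that, unless P = NP, no polynomial-time algorithm guarantees the factor $N^{1-\varepsilon}$ for any fixed $\varepsilon>0$. This holds already for two scenarios and polynomially bounded integer data. In the hard instances the transaction costs differ between the companies; when they do not, the flat premium is optimal. The proof rests on a hardness theorem, also with a nearly linear factor, for sparse solutions of linear inequalities.

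## 1 Introduction

Digas, et al. (1998) considered companies which share the property of a region and must all stay solvent under each catastrophe from a given list. They gave an algorithm for the least premium, common to all $N$ cells, that makes this possible. They also noted that premiums $p_i=p\gamma_i$ with prescribed weights $\gamma_i$ lead to a problem of the same kind. The choice of the weights was not discussed.

In this paper we ask how well the weights can be chosen if the aim is to minimize the total premium paid by the region. Equal weights lose a factor of at most $N$, and they can lose almost that much. We show that, unless P = NP, every polynomial-time rule loses a factor of $N^{1-\varepsilon}$ on some instances with two scenarios. Thus the flat premium already has the best possible exponent in its worst-case guarantee.

The result follows from a general one: the least number of nonzero variables in a solution of a system of linear inequalities of size $s$ is NP-hard to approximate within $s^{1-\varepsilon}$, and the gap survives small violations of the inequalities. For this problem Amaldi and Kann (1998), building on Arora, et al. (1997), excluded the factor $2^{\log^{1-\varepsilon}s}$ unless NP has quasi-polynomial algorithms. Dinur and Safra (2004) proved NP-hardness with a similar factor for the lightest satisfying assignment of a monotone formula. We know of no earlier nearly linear bound for linear inequalities.

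Several ideas in the proof come from earlier work. Umans (1999) and Ta-Shma, et al. (2007) encoded a witness by its neighbors in a disperser. They obtained polynomial, and then nearly linear, factors for circuits which accept a monotone set but may use negations to decode the witness. Marx (2013) made a monotone circuit try all members of a family of hash functions. Direct reductions from 3SAT through tables of polynomial values give polynomial factors for the nearest codeword and closest vector problems in OpenAI (2026). We use the code of Parvaresh and Vardy (2005) as analyzed by Guruswami, et al. (2009), and self-composition as in Alekhnovich, et al. (2001). Our main step is to do the decoding by linear inequalities, with only polynomial growth of errors.

Section 2 poses the tariff optimization problem. Section 3 states the main result and derives it from the theorem on linear inequalities. Section 4 contains two examples. The theorem on linear inequalities is proved in section 5.

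## 2 Tariff optimization problem

We use the model of Digas, et al. (1998). Cell $i=1,\dots,N$ has property of value $D_i>0$. Company $j=1,\dots,M$ has capital $K_j>0$ and pays the transaction cost $c_{ij}>0$ per unit share of cell $i$. The shares form a *distribution matrix* $X=(x_{ij})$:

$$x_{ij}\ge0,\qquad \sum_{j=1}^M x_{ij}=1. \tag{2.1}$$

A *scenario* is a set $I$ of destroyed cells, and $\mathcal I$ is the list of admissible scenarios.

A *tariff* is a vector $\mathbf p=(p_1,\dots,p_N)\ge0$. The risk of company $j$ under scenario $I$ is

$$r_j^I(\mathbf p,X)=\sum_{i\in I}D_ix_{ij}+\sum_{i=1}^Nc_{ij}x_{ij}-K_j-\sum_{i=1}^Np_ix_{ij}. \tag{2.2}$$

The first two sums are the company's *expenditure*. We call a tariff *feasible* if some distribution matrix satisfies

$$r_j^I(\mathbf p,X)\le0\qquad(j=1,\dots,M,\ I\in\mathcal I). \tag{2.3}$$

Feasibility of a given tariff can be tested by linear programming, and it is preserved when premiums are raised. The *tariff optimization problem* is

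$$\text{minimize }\ \sum_{i=1}^Np_i\ \text{ over all feasible tariffs.} \tag{2.4}$$

The feasible tariffs form a nonempty closed set, so the minimum is attained. We denote it by $T_*$. By $p_*$ we denote the least $p\ge0$ for which the flat tariff $(p,\dots,p)$ is feasible. This is the optimal premium of Digas, et al. (1998).

**Proposition 2.1** *We have*

$$p_*\le T_*\le Np_*. \tag{2.5}$$

*If $c_{ij}=c_i$ does not depend on $j$, then $T_*=Np_*$.*

**Proof.** The upper bound is the total of the optimal flat tariff. If $\mathbf p$ is feasible, so is the flat tariff at the level $\max_ip_i$. This gives the lower bound.

Let $c_{ij}=c_i$. Write $a_+=\max\{a,0\}$, and put

$$K=\sum_jK_j,\qquad T_0=\Big(\max_{I\in\mathcal I}\sum_{i\in I}D_i+\sum_ic_i-K\Big)_+ .$$

Summing (2.3) over $j$ gives $T_*\ge T_0$. The flat premium $T_0/N$ and the shares $x_{ij}=K_j/K$ satisfy (2.3). Hence $Np_*\le T_0$. ∎

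## 3 Complexity of the problem

It is hard even to tell near which end of the interval (2.5) the optimum lies.

**Theorem 3.1** *Fix $\varepsilon\in(0,1/2)$. Consider instances with two scenarios, at most $9N$ companies, and positive integer data $D_i,c_{ij},K_j\le N^{18}$. For these instances it is NP-hard*

*(i) to distinguish the case $T_*\le N^{\varepsilon}p_*$ from the case $T_*\ge N^{1-\varepsilon}p_*$;*

*(ii) to approximate $T_*$ within the factor $N^{1-\varepsilon}$.*

**Corollary 3.1** *Unless P = NP, no polynomial-time algorithm finds, for all these instances, rational weights $\gamma_i\ge0$ such that some feasible tariff $p_i=p\gamma_i$ has total at most $N^{1-\varepsilon}T_*$.*

We first show that an insurance market can imitate a system of linear inequalities. A *comparison system* consists of nonnegative variables $y_v$ and inequalities of the form

$$\sum_{v\in A}y_v\le\sum_{v\in B}y_v, \tag{3.1}$$

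where $A$ and $B$ are disjoint and $A\ne\emptyset$. One variable, $y_o$, is the *output*, and some of the others are *inputs*. The *size* $s$ is the number of variables plus the number of their occurrences in the inequalities. The *violation* of a vector $y\ge0$ is

$$V(y)=\sum\Big(\sum_{v\in A}y_v-\sum_{v\in B}y_v\Big)_+ ,$$

where the outer sum is over all inequalities.

A *binary solution* is a vector of zeros and ones with $y_o=1$ and $V(y)=0$. An *approximate solution* is a vector $y\ge0$ with $y_o>0$ and $V(y)\le s^{-2}y_o$. An input $y_v$ is *active* if $y_v\ge s^{-2}y_o$.

**Proposition 3.1** *From a comparison system of size $s\ge100$ one can construct in polynomial time an instance with two scenarios, $s\le N\le12s$, $M\le9s$ and positive integer data at most $s^{18}$. Each input has its own cell, and with $P=s^3$ the following holds.*

*(i) Given a binary solution, charge $P$ in the cells of the inputs equal to $1$, and nothing elsewhere. This tariff is feasible.*

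*(ii) For every feasible tariff with total at most $NP$, there is an approximate solution such that the premium exceeds $P/2$ in the cell of every active input.*

**Proof.** *Rows.* Write each inequality (3.1) as a *row*

$$\sum_{v\in A}(1-y_v)+\sum_{v\in B}y_v\ge d,\qquad d=|A|. \tag{3.2}$$

Add the output row $y_o\ge1$. For every input add the input row $(1-y_v)+\ell_v\ge1$. The term $\ell_v$ is not a variable of the system; it will be the share of a certain company. In the added rows $d=1$. Call an occurrence of a variable *positive* if it has the form $y_v$, and *negative* if it has the form $1-y_v$.

If a variable now occurs $k$ times, replace it by $\max\{k,2\}$ copies, using a different copy in each occurrence. Order the copies cyclically and add rows (3.2) saying that each copy is at most the next one. Each copy then has exactly one occurrence of one sign, and one or two of the other sign.

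There are at most $2s$ copies, between $s$ and $6s$ occurrences, and at most $6s$ rows. In every row $1\le d\le s$. For an occurrence $e$, let $b_e$ denote its value, $y_v$ or $1-y_v$.

*Cells and scenarios.* Put $\Lambda=s^{10}$. Each occurrence gets a *link cell* of value $\Lambda$, and each row gets a *row cell* of value $1$. The cell of an input is the cell of its input row.

There are two scenarios, $I_1$ and $I_2$. If a copy has two occurrences of the same sign, one of these two link cells belongs only to $I_1$, and the other only to $I_2$. All other cells belong to both scenarios.

*Companies.* There are three kinds of companies.

| Company | Capital | Transaction costs |
|---|---|---|
| a *holder* for each copy | $\Lambda+3$ | $1$ in the link cells of the copy |
| a *carrier* for each occurrence | $\Lambda+3$ | $1$ in its link cell, $\Lambda d$ in the cell of its row |
| a *local company* for each input | $1$ | $P-1$ in the cell of the input |

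All other transaction costs equal $s^{18}$, and we call the corresponding shares *foreign*. The stated bounds on $N$, $M$ and the data hold.

*Proof of (i).* Give each copy the value of its variable. In the link cell of $e$, let the holder take the share $b_e$ and the carrier the share $1-b_e$. Let the carrier also take the share $b_e/d$ of its row cell. Let the local company of input $v$ take the share $y_v$ of its cell. The shares in each row cell add up to at least $1$, and we scale them down so that they add up to $1$.

A scenario hits one positive and one negative link cell of each holder. The holder therefore loses $\Lambda$ and pays at most $3$ in transaction costs. A carrier's expenditure is at most $\Lambda(1-b_e)+\Lambda b_e+2$. A local company's expenditure equals its premium income. Thus (2.3) holds.

*Proof of (ii).* Let $X$ satisfy (2.3), and put $\theta=s^{-5}$. The expenditure of every company is at most

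$$\Lambda+3+NP\le(1+\theta)\Lambda. \tag{3.3}$$

Hence all foreign shares together amount to at most $9s\cdot2\Lambda/s^{18}\le\theta/s$.

Define the value of a copy as the largest share of its holder in a positive link cell. This defines the numbers $b_e$. Any positive and any negative link cell of a copy lie in a common scenario. By (3.3), the holder's share in the link cell of $e$ is therefore at most $b_e+\theta$, for either sign of $e$.

The carrier of $e$ thus holds at least $1-b_e-2\theta$ of that link cell. Applying (3.3) in a scenario which contains the cell, we see that the carrier holds at most $(b_e+3\theta)/d$ of its row cell.

Let $\ell_v$ be the share of the local company in the cell of input $v$. Add up the shares in a row cell and multiply by $d$. The foreign shares contribute at most $\theta$, so a row with $k$ occurrences is violated by at most $4k\theta$. The total violation of all rows is at most

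$$\tau=24s\theta=24s^{-4}.$$

By the cyclic rows, any two copies of a variable differ by at most $\tau$.

Give each original variable the value of one of its copies, choosing the copy in the input or output row when there is one. Then

$$y_o\ge1-\tau\ge\tfrac12,\qquad V(y)\le(s+1)\tau\le48s^{-3}\le s^{-2}y_o .$$

So $y$ is an approximate solution. Also $y_v\le\ell_v+\tau$ for every input.

Suppose that the premium in the cell of input $v$ is at most $P/2$. The local company then loses at least $P\ell_v/2$ on this cell. It gains nothing on foreign shares, since $s^{18}\ge NP$. Its capital is $1$, so $\ell_v\le2/P$. Consequently

$$y_v\le2s^{-3}+\tau<s^{-2}y_o,$$

and the input is not active. ∎

We now combine Proposition 3.1 with Theorem 5.1, which is proved independently in section 5.

**Proof of Theorem 3.1 and Corollary 3.1.** We may assume that $\varepsilon$ is rational. Put $\delta=\varepsilon/3$. Given a 3SAT formula, take the comparison system of Theorem 5.1, with $s$ sufficiently large, and apply Proposition 3.1.

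By Theorem 5.1(a) the system has a binary solution. Hence $p_*\le P$ and $T_*\le NP$. By the same statement it contains an inequality $y_o\le y_v$ with an input $y_v$. This input is active in every approximate solution. Applying Proposition 3.1(ii) to the optimal flat tariff, we get

$$P/2<p_*\le P.$$

If the formula is satisfiable, Theorem 5.1(b) gives a binary solution with at most $s^\delta$ ones. Hence

$$T_*\le s^\delta P\le2N^\delta p_*. \tag{3.4}$$

If it is unsatisfiable, every approximate solution has at least $s^{1-\delta}$ active inputs, by Theorem 5.1(c). Applying Proposition 3.1(ii) to an optimal tariff, we get

$$T_*\ge\tfrac12s^{1-\delta}P\ge\tfrac1{24}N^{1-\delta}p_*. \tag{3.5}$$

For large $s$ these bounds prove (i). Since $N\le12s$, for large $s$ we can also compute an integer $T$ such that

$$N^{1-\varepsilon}s^\delta P<T<\tfrac12s^{1-\delta}P.$$

With the first inequalities in (3.4) and (3.5), this proves (ii).

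Finally, take weights as in Corollary 3.1 and scale them to a tariff with total $T$. This tariff is feasible if and only if the formula is satisfiable. Its feasibility can be tested in polynomial time. ∎

**Remark 3.1** The second scenario is needed only for the holders. Up to small errors, the survival condition of a holder with three link cells reads $\max\{x_1,x_2\}+x_3\le1$. Relief in the third cell lets the holder take more of both other cells, and this copies a variable. The device resembles the simulation of linear programs by two-commodity flows in Itai (1978). We leave the approximability of (2.4) with a single scenario open.

## 4 Illustrations

In the numerical example of Digas, et al. (1998), four companies insure 36 cells against eight scenarios, and all transaction costs equal 10. By Proposition 2.1 the optimal flat premium solves (2.4) there, although the cells differ in value.

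To approach the other end of (2.5), take two companies and one scenario which destroys all cells. For an integer $a\ge2$ put

$$D_i=1,\qquad K_1=1,\qquad K_2=2N,\qquad c_{i1}=a,$$

$$c_{12}=2N(a+2),\qquad c_{i2}=1\quad(i\ge2).$$

The tariff $(a,0,\dots,0)$ is feasible: company 1 takes cell 1, and company 2 takes the rest.

Under a flat premium $p\le a$, company 2 can spend at most $N(a+2)$, so it holds at most half of cell 1. Company 1 loses $a+1-p$ on every unit share it holds. Its survival requires $(a+1-p)/2\le1$, that is, $p\ge a-1$. Therefore

$$\frac{Np_*}{T_*}\ge\Big(1-\frac1a\Big)N .$$

Here it is obvious which cell should pay. The difficulty in Theorem 3.1 lies in deciding whether a small set of such cells exists.

## 5 Justification via sparse solutions of linear inequalities

We use the terminology introduced before Proposition 3.1.

**Theorem 5.1** *Fix $\delta\in(0,1/2)$. A 3SAT formula can be transformed in polynomial time into a comparison system, of size $s$ exceeding any prescribed constant, with the following properties.*

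*(a) The system has a binary solution, and it contains an inequality $y_o\le y_v$ in which $y_v$ is an input.*

*(b) If the formula is satisfiable, some binary solution has at most $s^\delta$ ones.*

*(c) If the formula is unsatisfiable, every approximate solution has at least $s^{1-\delta}$ active inputs.*

Adding the inequalities $y\ge0$ and $y_o\ge1$, we obtain the statement on sparse solutions made in the introduction.

The inputs of the system will be symbols of a code. A satisfying assignment needs few symbols. Conversely, a small set of symbols is compatible with only a short list of assignments. Some hash function separates the members of this list and their pairwise sums, and for that function the inequalities test actual assignments against the clauses.

Fix an integer $m\ge21/\delta$. By adding unused variables, we may assume that the formula has $n=2\cdot3^l$ variables and at most $n$ clauses, where $n\ge4m$ is sufficiently large. Let $h$ be the least power of two with $h\ge n^m$, and let $q$ be the least power of two with $q\ge2nmh$. Put

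$$\Sigma=\mathbb F_q^m,\qquad Q=|\Sigma|=q^m,\qquad W=h^m .$$

These numbers are polynomial in $n$. Since $q\le n^2h\le h^{1+2/m}$, we have $Q\le Wh^2$. Also $h^m\le Q$, so

$$W^m\ge Q^{m-2}. \tag{5.1}$$

The polynomial $E(\lambda)=\lambda^n+\lambda^{n/2}+1$ is irreducible over $\mathbb F_2$. Indeed, it is the cyclotomic polynomial of order $3^{l+1}$, and $2$ is a primitive root modulo $3^{l+1}$. For an assignment $\xi\in\mathbb F_2^n$ define

$$f_\xi(\lambda)=\sum_{i=1}^n\xi_i\lambda^{i-1},\qquad f_{\xi,k}=f_\xi^{\,h^k}\bmod E\quad(0\le k<m),$$

$$g_t(\xi)=\big(f_{\xi,0}(t),\dots,f_{\xi,m-1}(t)\big)\in\Sigma\qquad(t\in\mathbb F_q).$$

As $h$ is a power of two, each map $g_t$ is additive. The next lemma is a simple case of the argument of Guruswami, et al. (2009).

**Lemma 5.1** *Let $Z\subset\Sigma$ and $|Z|<W$. Let $L(Z)$ be the set of all $\xi$ such that $g_t(\xi)\in Z$ for at least half of the points $t\in\mathbb F_q$. Then $|L(Z)|<W$.*

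**Proof.** A polynomial over $\mathbb F_q$ in $m$ variables, of degree less than $h$ in each, has $W$ coefficients. Hence some nonzero polynomial $H$ of this kind vanishes on $Z$.

For $\xi\in L(Z)$, the polynomial $H(f_{\xi,0}(\lambda),\dots,f_{\xi,m-1}(\lambda))$ has at least $q/2$ roots and degree less than $nmh\le q/2$. So it is zero. Substitute for $\lambda$ a root $\omega$ of $E$ in the algebraic closure of $\mathbb F_q$. We find that $f_\xi(\omega)$ is a root of

$$H(\zeta,\zeta^h,\dots,\zeta^{h^{m-1}}).$$

Distinct monomials of $H$ give distinct powers of $\zeta$, so this is a nonzero polynomial of degree less than $W$. The map $\xi\mapsto f_\xi(\omega)$ is injective, because $E$ is irreducible over $\mathbb F_2$ and has degree $n$. ∎

We now describe a *basic system*. Let $F$ be the smallest field of characteristic two with $|F|\ge8nW^4$. Then $|F|\le Q^5$. For $u\in F$ put $\varphi_u(\xi)=f_\xi(u)$. These hash functions are additive, and two distinct assignments have the same hash value for fewer than $n$ points $u$.

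A *test* $t$ is either a point of $\mathbb F_q$ or a clause. For a point, the map $g_t$ was defined above, and we put $\Sigma_t=\Sigma$. For a clause, let $g_t(\xi)\in\Sigma_t=\mathbb F_2^3$ list the values of its three variables. This map is additive too.

Fix a binary tree with leaves $1,\dots,n$ and height $\lceil\log_2n\rceil$, in which each inner node has two children. Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb F_2^n$.

The basic system has an output $y_o$ and inputs $z_\sigma$, $\sigma\in\Sigma$. In addition it has a separate block of variables for each $u\in F$; we omit the index $u$ from them. For every node $\nu$ and every test $t$, the block contains a table

$$y_{\nu,t}(a,\sigma)\qquad(a\in F,\ \sigma\in\Sigma_t).$$

For an inner node it also contains a table $w_{\nu,t}(a,\sigma,a',\sigma')$ on $(F\times\Sigma_t)^2$. We regard the tables as measures. In each block we impose the following conditions.

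1. At the root, each table $y_{\nu,t}$ has total mass at least $y_o$.
2. At the leaf $i$, each table $y_{\nu,t}$ vanishes outside the points $(0,0)$ and $(\varphi_u(e_i),g_t(e_i))$.
3. If $\nu$ has children $\nu'$ and $\nu''$, the images of $w_{\nu,t}$ under the maps to $(a,\sigma)$, to $(a',\sigma')$ and to $(a+a',\sigma+\sigma')$ are $y_{\nu',t}$, $y_{\nu'',t}$ and $y_{\nu,t}$, respectively.
4. At every node, each table $y_{\nu,t}$ has the same marginal on $F$ as the table $y_{\nu,0}$ of the test $0\in\mathbb F_q$.
5. At every node, $\sum_ay_{\nu,t}(a,\sigma)\le z_\sigma$ for all $t\in\mathbb F_q$ and $\sigma\in\Sigma$.
6. At the root, $y_{\nu,t}(a,\sigma)=0$ if $t$ is a clause and $\sigma$ falsifies it.

We write each equation, entry by entry, as two inequalities and drop the trivial ones. This gives a comparison system. Each triple $(u,\nu,t)$ contributes $O(|F|^2Q^2)$ to its size. The size is therefore

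$$O(nq|F|^3Q^2)=O(Q^{18}). \tag{5.2}$$

**Lemma 5.2** *Put $\eta=2Q^{-2}$.*

*(i) If the formula is satisfiable, the basic system has a binary solution in which at most $2nq$ inputs equal $1$.*

*(ii) Let the formula be unsatisfiable. Then every nonnegative vector with $y_o>0$ and violation at most $\eta y_o$ has at least $W$ inputs with $z_\sigma\ge\eta y_o$.*

**Proof.** (i) Let $\xi$ be a satisfying assignment. Let $\xi_\nu$ agree with $\xi$ on the leaves below $\nu$ and vanish elsewhere. In block $u$, take for $y_{\nu,t}$ the unit mass at $(\varphi_u(\xi_\nu),g_t(\xi_\nu))$, and for $w_{\nu,t}$ the product of the tables of the children. Put $z_\sigma=1$ exactly when $\sigma=g_t(\xi_\nu)$ for some node $\nu$ and some $t\in\mathbb F_q$. Conditions 1–6 hold with $y_o=1$, and the tree has fewer than $2n$ nodes.

(ii) By homogeneity, let $y_o=1$. Put $Z=\{\sigma:z_\sigma\ge\eta\}$ and suppose that $|Z|<W$. Define

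$$S=L(Z)\cup\{0,e_1,\dots,e_n\}.$$

By Lemma 5.1, $|S|\le2W$. The set $S+S$ contains $S$ and has fewer than $8W^4$ unordered pairs of distinct elements. Since $|F|\ge8nW^4$, there is a point $u$ for which $\varphi=\varphi_u$ is injective on $S+S$. We work in this block from now on.

For $R\subset S+S$ put

$$\Gamma_t(R)=\{(\varphi(\xi),g_t(\xi)):\xi\in R\},\qquad \pi_\nu(R)=y_{\nu,0}\big(\varphi(R)\times\Sigma\big).$$

By injectivity, $\pi_\nu$ is a measure on $S+S$. Let $R\subset S'\subset S+S$. Again by injectivity, a point $(a,\sigma)$ with $a\in\varphi(R)$ lies either in $\Gamma_t(R)$ or in the complement $\Gamma_t(S')^c$. The marginals in condition 4 differ by at most $\eta$ in the $\ell_1$ norm. Therefore, for every test $t$,

$$y_{\nu,t}(\Gamma_t(R))-\eta\ \le\ \pi_\nu(R)\ \le\ y_{\nu,t}(\Gamma_t(R))+y_{\nu,t}(\Gamma_t(S')^c)+\eta. \tag{5.3}$$

We shall bound the mass which does not come from assignments in $S$, namely

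$$\beta_\nu=\max_t\,y_{\nu,t}(\Gamma_t(S)^c).$$

At a leaf, $\beta_\nu\le\eta$ by condition 2.

Let $\nu$ have children $\nu'$ and $\nu''$. By additivity, the sum of two points of $\Gamma_t(S)$ lies in $\Gamma_t(S+S)$. Each of the three relations in condition 3 holds within $\eta$ in the $\ell_1$ norm. Hence, for every test $t$,

$$y_{\nu,t}(\Gamma_t(S+S)^c)\le\alpha,\qquad\text{where }\ \alpha=\beta_{\nu'}+\beta_{\nu''}+3\eta. \tag{5.4}$$

Put $R=(S+S)\setminus S$. For $t\in\mathbb F_q$ let $R_t=\{\xi\in R:g_t(\xi)\notin Z\}$. Summing condition 5 over $\sigma\notin Z$ gives

$$y_{\nu,t}(\Gamma_t(R_t))\le(Q+1)\eta .$$

By (5.3) with $S'=S+S$ and by (5.4), it follows that $\pi_\nu(R_t)\le\alpha+(Q+2)\eta$.

An element of $R$ is not in $L(Z)$, so it belongs to $R_t$ for more than half of the points $t$. Averaging over $t\in\mathbb F_q$, we obtain

$$\pi_\nu(R)\le2\alpha+(2Q+4)\eta .$$

Together with (5.4) and the left inequality in (5.3), this yields

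$$\beta_\nu\le\alpha+\pi_\nu(R)+\eta\le3(\beta_{\nu'}+\beta_{\nu''})+(2Q+14)\eta. \tag{5.5}$$

Since $Q\ge14$, induction gives $\beta_\nu\le7^k\cdot3Q\eta$ at a node of height $k$. In particular, at the root $\beta_\nu\le24n^3Q\eta$.

Now let $\nu$ be the root. Condition 1 for the test $0$ gives

$$\pi_\nu(S)\ge1-\eta-\beta_\nu .$$

For a clause $t$, let $S_t$ consist of the assignments in $S$ which falsify it. Condition 6 and (5.3) with $S'=S$ give $\pi_\nu(S_t)\le\beta_\nu+2\eta$. The formula is unsatisfiable, so these sets cover $S$, and there are at most $n$ of them. Thus

$$1\le(n+1)(\beta_\nu+2\eta)\le50n^4Q\eta=\frac{100n^4}{Q}.$$

This contradicts $Q\ge n^{m^2}$. ∎

The gap in Lemma 5.2 is nearly linear in the number of inputs. Composition makes it nearly linear in the size.

**Proof of Theorem 5.1.** Arrange copies of the basic system in a rooted $Q$-ary tree with levels $0,\dots,m-1$. Identify the input $z_\sigma$ of each copy above the last level with the output of its child number $\sigma$. The $Q^m$ inputs of the copies on the last level will be called *terminal*. Denote the output of the top copy by $y_1$.

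Add three variables $y_o,y_2,y_3$ and the inequalities

$$y_o\le y_1+y_2,\qquad y_o\le y_3,\qquad y_2\le z\quad\text{for every terminal input }z. \tag{5.6}$$

The output of the new system is $y_o$. Its inputs are $y_3$ and the terminal inputs. There are at most $2Q^{m-1}$ copies. By (5.2), for large $n$ the size satisfies

$$Q^m\le s\le Q^{m+18}. \tag{5.7}$$

As $m$ is fixed, the construction takes polynomial time.

(a) Set $y_o$, $y_2$ and all inputs equal to $1$, and all other variables equal to $0$. Inputs occur only on right-hand sides, so this is a binary solution. The required inequality is $y_o\le y_3$.

(b) Put $y_o=y_1=y_3=1$ and $y_2=0$. Going down the tree, use the solution of Lemma 5.2(i) in each copy with output $1$, and the zero vector in each copy with output $0$. The number of copies with output $1$ is at most

$$\sum_{k<m}(2nq)^k\le(2nq)^m\le Q^2 .$$

By (5.2), for large $n$ the number of ones is at most $Q^{21}\le s^{21/m}\le s^\delta$.

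(c) Take an approximate solution and scale it so that $y_o=1$. By (5.7) its violation is at most

$$s^{-2}\le Q^{-2m}\le\eta^m/4\le1/4 .$$

Hence $y_1+y_2\ge3/4$. If $y_2\ge1/2$, then by (5.6) all $Q^m\ge W^m$ terminal inputs are at least $1/4$, and so are active.

Otherwise $y_1\ge1/4$. Consider a copy on level $k<m$ whose output is at least $\eta^k/4$. Its violation is at most $\eta$ times its output. By Lemma 5.2(ii), at least $W$ of its inputs have value $\eta^{k+1}/4$ or more. By induction, at least $W^m$ terminal inputs have value at least $\eta^m/4\ge s^{-2}$.

In both cases, by (5.1) and (5.7), the number of active inputs is at least

$$W^m\ge Q^{m-2}\ge s^{(m-2)/(m+18)}\ge s^{1-20/m}\ge s^{1-\delta}.\qquad ∎$$
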